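# Sharp domains of analyticity in the small parameter method for optimal stabilization of linear systems of a random structure

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal stabilizing control of an autonomous linear system with Markov switches, jumps of the state at the switches, and Wiener and Poisson perturbations can be sought as a power series in the switching rate $\varepsilon$. We ask how small $\varepsilon$ has to be. The quality functional is quadratic with positive definite weights, and each mode is assumed stabilizable in mean square. Quadratic Lyapunov functions of the modes then supply two constants $\alpha>0$ and $\mu\ge1$. We prove that the solution of the coupled Riccati equations is holomorphic in the region $\alpha(\mu|\varepsilon|-\operatorname{Re}\varepsilon)<1$, and that no larger region serves all systems with these constants. A rearrangement of the series converges at every $\varepsilon\ge0$ in this region, hence at every switching rate when $\mu=1$. Its geometric rate is the best worst-case rate among linear summation methods. We also obtain sharp lower bounds for the radius of convergence of the original series and of its analogue for small jumps.

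## 1. Introduction

This paper concerns the synthesis of an optimal stabilizing control for a linear stochastic system whose structure is switched by a Markov chain. The control is determined by matrices $G_1,\dots,G_l$ that solve coupled Riccati equations. If the transition intensities are $q_{ij}=\varepsilon r_{ij}$, the equations separate at $\varepsilon=0$, and one can look for the solution as a series
$$G_i(\varepsilon)=\sum_{n\ge0}\varepsilon^nG_i^{(n)}.\tag{1}$$
Each coefficient after the first requires only one linear matrix equation per mode.

This method goes back to I.Ya. Kats [2]. Lukashiv, Litvinchuk, Malyk, Golebiewska and Nazarov [1] extended it to systems with Poisson perturbations, for small intensities and for small jumps of the state. Their convergence proof uses a majorant series with an unspecified constant. It leaves open how small the parameter must be, and whether the coefficients remain useful when (1) diverges.

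We answer both questions for autonomous systems with positive definite weights and stabilizable modes. Two Lyapunov constants $\alpha$ and $\mu$ (Definition 1) force $G(\varepsilon)$ to be holomorphic in
$$\Omega=\{\varepsilon\in\mathbb C:\ \varphi(\varepsilon)<1\},\qquad \varphi(\varepsilon)=\alpha(\mu|\varepsilon|-\operatorname{Re}\varepsilon).\tag{2}$$
The boundary of $\Omega$ is an ellipse with a focus at zero, or a parabola if $\mu=1$. Every point outside the closure of $\Omega$ is a pole for some system with the same constants.

Real analytic dependence of Riccati solutions on parameters was proved by Delchamps [3] and by Ran and Rodman [4]. For finite-horizon parabolic problems, Kunoth and Schwab [5] and Guth, Kritzer and Kunisch [6] bounded all parameter derivatives by writing the optimality conditions as a linear operator equation. Our proof also passes to such an equation. Perturbation bounds for coupled Riccati equations were given by Konstantinov et al. [7] and, for discrete-time Markov jump systems, by Du et al. [8]. For a single equation, see Simchowitz and Foster [9] and Newton, Balzano and Seiler [10]. These results are qualitative or give sufficient neighbourhoods. We know of no earlier determination of an optimal complex domain for the coupled equations. The right vertex of $\Omega$ is a slow switching threshold of the kind studied by Chatterjee and Liberzon [11].

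Section 2 states the problem. Section 3 proves a continuation theorem for a general stochastic Riccati equation (Theorem 1). Section 4 finds the region (2) (Theorem 2) and a sharp bound for the radius of convergence of (1) (Theorem 3). Section 5 treats small jumps (Theorem 4). Section 6 constructs the control at every nonnegative point of $\Omega$ and shows that the rate of this construction cannot be improved by linear methods (Theorem 5).

## 2. Task definition

Let $\xi(t)$ be a Markov chain on $\{1,\dots,l\}$ with intensities $q_{ij}$. Between its switches, the state $x\in\mathbb R^m$ obeys
$$dx=(A_\xi x+B_\xi u)\,dt+\sigma_\xi x\,dw+C_\xi x(t-)\,d\tilde N,\tag{3}$$
where $w$ is a Wiener process and $\tilde N$ is a compensated Poisson process of intensity $\lambda$. At a switch $i\to j$,
$$x(t)=\Big(K_{ij}+\sum_s\rho_sQ_s\Big)x(t-).\tag{4}$$
The finitely many variables $\rho_s$ have mean zero and variance one and are drawn anew at each switch. All sources of randomness are independent. The quality functional is
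$$I_u(i,x_0)=\mathbf E\int_0^\infty(x^TM_\xi x+u^TD_\xi u)\,dt,\qquad M_i>0,\quad D_i>0,\tag{5}$$
with $\xi(0)=i$ and $x(0)=x_0$.

Put $S_i=B_iD_i^{-1}B_i^T$ and
$$\mathcal R_i(X)=A_i^TX+XA_i+\sigma_i^TX\sigma_i+\lambda C_i^TXC_i-XS_iX+M_i.$$
The coupled Riccati equations are
$$\mathcal R_i(G_i)+\sum_{j\ne i}q_{ij}\Big(K_{ij}^TG_jK_{ij}+\sum_sQ_s^TG_jQ_s-G_i\Big)=0.\tag{6}$$
If they have a positive definite solution, the usual completion of squares shows that $u^0=-D_\xi^{-1}B_\xi^TG_\xi x$ is optimal, with cost $x_0^TG_ix_0$.

As in [1], the parameter enters in one of two ways.

**Case I.** $q_{ij}=\varepsilon r_{ij}$.

**Case II.** $K_{ij}=I+\varepsilon\hat K_{ij}$ and $Q_s=\varepsilon\hat Q_s$.

**Remark 1.** The impulses at deterministic times considered in [1] do not enter its autonomous Riccati equations, and we omit them. We write the functional as a single integral and (6) in the form given by Itô's formula. This differs from the printed equation (50) of [1] in the quadratic term and in the index of $G_j$.

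We shall also use the Itô equation
$$dx=(Ax+Bu)\,dt+\sum_kV_kx\,dw_k,\qquad x\in\mathbb R^d,\tag{7}$$
with finitely many independent Wiener processes and weights $M,D>0$. With $S=BD^{-1}B^T$, its Riccati equation is
$$A^TG+GA+\sum_kV_k^TGV_k-GSG+M=0.\tag{8}$$
The following fact is standard [12, 13].

**(F)** If a linear feedback makes (7) exponentially stable in mean square, then (8) has a real solution $G\ge0$. Whenever a real solution $G\ge0$ exists, it is unique and positive definite, and $x_0^TGx_0$ is the minimal cost.

**Remark 2.** System (6) is a special case of (8) with $d=ml$. Take $B,M,D$ block diagonal and $A=\operatorname{diag}(A_i-\frac12\sum_{j\neq i}q_{ij}I)$. As noise matrices take
$$\operatorname{diag}\sigma_i,\qquad \sqrt\lambda\operatorname{diag}C_i,\qquad \sqrt{q_{ij}}\,E_{ji}\otimes K_{ij},\qquad \sqrt{q_{ij}}\,E_{ji}\otimes Q_s,$$
where $E_{ji}$ are the matrix units. The resulting equation is invariant under conjugation by $\operatorname{diag}(\pm I)$. Its nonnegative solution is therefore block diagonal by (F), and on block diagonal matrices (8) is (6). The same construction applies to any coupling that is a finite sum of terms $K^TG_jK$. We call it the *block form*.

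For $X>0$ and a complex matrix $E$, write $\|E\|_X=\|X^{-1/2}EX^{-1/2}\|$, with the spectral norm on the right. For tuples, $\|G\|_X=\max_i\|G_i\|_{X_i}$.

## 3. Complex perturbations of the Riccati equation

The first lemma is a quantitative form of a classical fact about the Lie norm, which appears in the holomorphic continuation of harmonic functions [14]. Inner products are linear in the first argument.

**Lemma 1.** Let $e_0,\dots,e_p$ be vectors in a complex Hilbert space. Let $z_0=1$, and let $z_1,\dots,z_p\in\mathbb C$ satisfy $L:=\sum_{j\ge1}|z_j|\,\|e_j\|\le\|e_0\|$. Then
$$\Big|\sum_{j,k=0}^pz_jz_k\langle e_j,e_k\rangle\Big|\ge(\|e_0\|-L)^2.$$

*Proof of Lemma 1.* By symmetry, only the real parts of the inner products enter the sum. We may thus regard the $e_j$ as columns in a real Euclidean space of dimension at least two.

Let $\Phi=\sum_je_j(\operatorname{Re}z_j,\operatorname{Im}z_j)$. Denote its two columns by $f,g$ and its singular values by $s_1\ge s_2$. The sum in question equals $|f|^2-|g|^2+2\mathrm i f^Tg$. Its modulus is the difference $s_1^2-s_2^2$ of the eigenvalues of $\Phi^T\Phi$.

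The term $j=0$ of $\Phi$ has singular values $\|e_0\|$ and $0$. The sum of the other terms has trace norm at most $L$. By Mirsky's inequality [15], the $\ell^1$ distance between the ordered singular values of two matrices is at most the trace norm of their difference. Hence
$$\big|s_1-\|e_0\|\big|+s_2\le L,$$
and $s_1^2-s_2^2\ge(s_1-s_2)^2\ge(\|e_0\|-L)^2$.

*End of proof of Lemma 1.*

Now replace $A$ and $V_k$ in (7), (8) by
$$A+\sum_{\nu=1}^pz_\nu A^\nu,\qquad V_k+\sum_{\nu=1}^pz_\nu V_k^\nu,$$
where all the matrices are real. For complex $z$, transposition in (8) does not include conjugation.

**Theorem 1.** Let:

1. for each $k$, at most one of $V_k^1,\dots,V_k^p$ be nonzero;
2. $X>0$ be a real matrix at which the left side of (8), with $z=0$, is negative semidefinite;
3. $a_\nu\ge\big\|XA^\nu+\sum_kV_k^TXV_k^\nu\big\|_M$ and $b_\nu\ge\big\|\sum_k(V_k^\nu)^TXV_k^\nu\big\|_M$.

Put
$$\gamma(z)=\sum_\nu\big(2a_\nu|z_\nu|+b_\nu|z_\nu|^2\big),\qquad U=\{z\in\mathbb C^p:\gamma(z)<1\}.$$
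Then the perturbed equation (8) has a symmetric solution $G(z)$ that is holomorphic in $U$, is real and positive definite for real $z\in U$, and satisfies
$$\|G(z)\|_X\le\frac1{1-\gamma(z)}.\tag{9}$$

*Proof of Theorem 1.*

**I. An energy estimate.** Let $\mathcal H$ be the Hilbert space of complex progressively measurable pairs $v=(x,u)$ with
$$\|v\|^2=\mathbf E\int_0^\infty(x^*Mx+u^*Du)\,dt<\infty.$$
Put $F=-D^{-1}B^TX$. Given $x_0\in\mathbb C^d$ and $v_\nu=(x_\nu,u_\nu)\in\mathcal H$ for $\nu=1,\dots,p$, solve
$$dy=\Big((A+BF)y+\sum_\nu A^\nu x_\nu\Big)dt+\sum_k\Big(V_ky+\sum_\nu V_k^\nu x_\nu\Big)dw_k,\qquad y(0)=x_0,\tag{10}$$
and set $\hat y=(y,Fy)$. Condition 2 says that
$$(A+BF)^TX+X(A+BF)+\sum_kV_k^TXV_k\le-M-F^TDF.\tag{11}$$
Apply Itô's formula to $y^*Xy$. By condition 1, no products of different $x_\nu$ occur, so
$$\|\hat y\|^2\le x_0^*Xx_0+2\|\hat y\|\sum_\nu a_\nu\|v_\nu\|+\sum_\nu b_\nu\|v_\nu\|^2.$$
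This holds first with the norm of $\hat y$ taken over a finite interval, and then over the half-line by monotone convergence. Consequently
$$\hat y=Jx_0+\sum_\nu Z_\nu v_\nu$$
with bounded operators $J:\mathbb C^d\to\mathcal H$ and $Z_\nu:\mathcal H\to\mathcal H$.

Fix $z\in U$ and put $a=\sum_\nu a_\nu|z_\nu|<\frac12$. If $\|v_\nu\|\le|z_\nu|$ and $x_0^*Xx_0\le1-\gamma(z)$, then $\|\hat y\|^2\le1-2a+2a\|\hat y\|$, whence $\|\hat y\|\le1$. Maximizing $\operatorname{Re}\langle\hat y,h\rangle$ over these data gives
$$\sqrt{1-\gamma(z)}\,|X^{-1/2}J^*h|+\sum_\nu|z_\nu|\,\|Z_\nu^*h\|\le\|h\|,\qquad h\in\mathcal H.\tag{12}$$
Choose $\kappa\in(0,1)$ with $z/\kappa\in U$. Applying (12) at that point, we also obtain $\sum_\nu|z_\nu|\|Z_\nu^*h\|\le\kappa\|h\|$.

**II. Construction of $G(z)$.** Let $\mathcal N\subset\mathcal H$ consist of the pairs that solve the unperturbed equation (7) with $x(0)=0$. This subspace is closed, because the solution depends continuously on the control on each finite interval. Let $P$ be the orthogonal projection onto $\mathcal N^\perp$. On $\mathcal N^\perp$ define the operator polynomial
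$$H(z)=P\Big(I-\sum_\nu z_\nu Z_\nu\Big)\Big(I-\sum_\nu z_\nu Z_\nu^*\Big).$$
For $h\in\mathcal N^\perp$, the number $\langle H(z)h,h\rangle$ is the sum in Lemma 1 with $e_0=h$ and $e_\nu=-Z_\nu^*h$. Part I therefore gives
$$|\langle H(z)h,h\rangle|\ge\max\Big\{(1-\kappa)^2\|h\|^2,\ (1-\gamma(z))|X^{-1/2}J^*h|^2\Big\}.\tag{13}$$
Thus $H(z)$ and its adjoint are bounded below, so $H(z)$ is invertible. The matrix
$$G(z)=J^*H(z)^{-1}PJ$$
is then holomorphic in $U$.

For $h=H(z)^{-1}PJx_0$ we have $J^*h=G(z)x_0$ and $\langle H(z)h,h\rangle=\langle x_0,G(z)x_0\rangle$. By (13),
$$(1-\gamma(z))\,|X^{-1/2}G(z)x_0|^2\le|X^{1/2}x_0|\,|X^{-1/2}G(z)x_0|.$$
This proves (9).

**III. Identification.** Let $z\in U$ be real. Subtract (10), with $v_\nu=z_\nu v$, from the perturbed equation (7). This shows that $v\in\mathcal H$ solves the perturbed equation with initial state $x_0$ exactly when
$$v-Jx_0-\sum_\nu z_\nu Z_\nu v\in\mathcal N.$$
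Equivalently, $Tv=PJx_0$, where $T=P(I-\sum_\nu z_\nu Z_\nu)$ maps $\mathcal H$ into $\mathcal N^\perp$. Since $TT^*=H(z)$, the least value of $\|v\|^2$ under this constraint is $x_0^*G(z)x_0$.

With the perturbed coefficients, the left side of (11) is at most $-(1-\gamma(z))M$. So $F$ is still stabilizing, and (F) supplies a real solution $G'>0$. Separating real and imaginary parts shows that the minimal cost is $x_0^*G'x_0$ for complex $x_0$ as well. Hence $G(z)=G'$.

Symmetry and equation (8) extend from real $z$ to the convex set $U$ by the identity theorem.

*End of proof of Theorem 1.*

## 4. Small transition intensities

In Case I put
$$r_i=\sum_{j\ne i}r_{ij},\qquad \Pi_i(G)=\sum_{j\ne i}r_{ij}\Big(K_{ij}^TG_jK_{ij}+\sum_sQ_s^TG_jQ_s\Big).$$
Then (6) reads
$$\mathcal R_i(G_i)+\varepsilon\big(\Pi_i(G)-r_iG_i\big)=0.\tag{14}$$
Suppose that each mode is stabilizable in mean square, so that $\mathcal R_i(G_i^{(0)})=0$ for some $G_i^{(0)}>0$. The derivative $\mathcal L_i$ of $\mathcal R_i$ at $G_i^{(0)}$ is the Lyapunov operator of a stable closed loop and is invertible. By the implicit function theorem, (14) has a unique solution near $G^{(0)}$ for small complex $\varepsilon$. It is given by (1), where
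$$\mathcal L_i(G_i^{(n)})=r_iG_i^{(n-1)}-\Pi_i(G^{(n-1)})+\sum_{k=1}^{n-1}G_i^{(k)}S_iG_i^{(n-k)},\qquad n\ge1.\tag{15}$$

### 4.1. The domain of analyticity

**Definition 1.** Let $\alpha>0$ and $\mu\ge1$. The class $\mathcal C(\alpha,\mu)$ consists of the systems (3)–(5) in Case I, together with matrices $X_i>0$, such that for every $i$
$$\mathcal R_i(X_i)\le0,\qquad r_iX_i\le\alpha M_i,\qquad \Pi_i(X)\le\mu r_iX_i.\tag{16}$$

**Remark 3.** The constant $\mu$ bounds the mean growth factor of the Lyapunov function $x^TX_\xi x$ at a switch. Every system with stabilizable modes belongs to some class, since one can take $X=G^{(0)}$. One can take $\mu=1$ if the state does not jump at switches and the modes, closed by suitable linear feedbacks, have a common strict quadratic Lyapunov function. A large multiple of its matrix then satisfies (16) for some $\alpha$.

Put $\varepsilon_*=1/(\alpha(\mu-1))$, with $\varepsilon_*=\infty$ for $\mu=1$. The nonnegative points of the region $\Omega$ in (2) form the interval $[0,\varepsilon_*)$.

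**Theorem 2.**

1. For every system in $\mathcal C(\alpha,\mu)$, equations (14) have a positive definite solution for $0\le\varepsilon<\varepsilon_*$. It extends holomorphically to $\Omega$, where
$$\|G(\varepsilon)\|_X\le\frac1{1-\varphi(\varepsilon)}.\tag{17}$$
2. Every $\omega\in\mathbb C$ with $\varphi(\omega)>1$ is a pole of $G$ for some system in $\mathcal C(\alpha,\mu)$ with $m=l=2$.
3. For some scalar system in the class, (17) is an equality on $[0,\varepsilon_*)$, and (14) has no positive solution for $\varepsilon\ge\varepsilon_*$.

*Proof of Theorem 2.*

**I.** Suppose first that $\Pi_i(X)=\mu r_iX_i$ for all $i$. Consider the equations with two parameters
$$\mathcal R_i(G_i)-s\,r_iG_i+\tau^2\mu^{-1}\Pi_i(G)=0.\tag{18}$$
In block form, the drift is $\operatorname{diag}(A_i)-\frac s2R$, where $R=\operatorname{diag}(r_iI)$. The coupling is given by noise matrices $\tau\hat V_k$ with $\sum_k\hat V_k^TX\hat V_k=RX$.

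For every real $c$, condition 2 of Theorem 1 holds at $(s,\tau)=(c^2,c)$. Take coordinates centred at this point:
$$\tau=c+z_1,\qquad s=c^2+2cz_1+z_2.$$
The parameter $z_1$ perturbs the drift by $-cR$ and the noise by $\hat V_k$. The first matrix in condition 3 vanishes:
$$-cXR+c\sum_k\hat V_k^TX\hat V_k=0.$$
So we may take $a_1=0$ and $b_1=\alpha$. The parameter $z_2$ perturbs only the drift, by $-R/2$, so we may take $a_2=\alpha/2$ and $b_2=0$. Theorem 1 gives a holomorphic solution of (18) on
$$U_c=\big\{(s,\tau):\ \alpha\big(|\tau-c|^2+|s-2c\tau+c^2|\big)<1\big\}.$$
It is block diagonal at real points, and hence everywhere.

The sets $U_c$ are open, convex and invariant under conjugation. A nonempty intersection of two of them is therefore connected and contains real points, where both solutions are the positive definite one. By the identity theorem, the solutions combine into one holomorphic function on $\bigcup_cU_c$.

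Let $\delta=\delta_1+\mathrm i\delta_2$ and $(s,\tau)=(\delta^2,\sqrt\mu\,\delta)$. Then (18) is (14) with $\varepsilon=\delta^2$. The choice $c=\delta_1/\sqrt\mu$ gives
$$z_1=\frac{\mu-1}{\sqrt\mu}\,\delta_1+\mathrm i\sqrt\mu\,\delta_2,\qquad z_2=-\frac{\mu-1}{\mu}\,\delta_1^2-\delta_2^2.$$
It follows that
$$\alpha(|z_1|^2+|z_2|)=\alpha\big((\mu-1)\delta_1^2+(\mu+1)\delta_2^2\big)=\varphi(\delta^2).$$
We obtain a holomorphic function of $\delta$ on the convex set $\{\varphi(\delta^2)<1\}$, with the bound (17). By (F) it is even for real $\delta$, so it is even everywhere. It is therefore a holomorphic function of $\varepsilon=\delta^2\in\Omega$.

**II.** In general, put $\Delta_i=\mu r_iX_i-\Pi_i(X)\ge0$ and fix $0<\eta\le1$. Add a block with index $0$, without control or noise, and with
$$A_0=-\tfrac12I,\qquad M_0=\eta I,\qquad r_0=0,\qquad \Pi_0=0,\qquad X_0=I.$$
For $i\ge1$, replace $\Pi_i(G)$ by $\Pi_i(G)+\Delta_i^{1/2}G_0\Delta_i^{1/2}$ and keep $r_i$ unchanged.

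The enlarged equations have a block form and satisfy (16) with equality in the last condition, so part I applies. Since $G_0=\eta I$, we obtain a holomorphic solution on $\Omega$ of (14) with the additional term $\varepsilon\eta\Delta_i$. It satisfies (17) for every $\eta$.

By Montel's theorem, these solutions converge locally uniformly along a sequence $\eta\to0$. The limit solves (14), satisfies (17), and is nonnegative on $[0,\varepsilon_*)$. By (F) it is the positive definite solution there. This proves statement 1.

**III.** Let $\varphi(\omega)>1$ and $\Lambda=\varphi(\omega)/\alpha$. Take two identical modes with $r_{12}=r_{21}=1$ and with $B,\sigma,C,Q_s$ all zero. With $\Theta=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$, put
$$A=\tfrac12\big(-\Lambda I+(\operatorname{Im}\omega)\Theta\big),\qquad K=\sqrt\mu\,e^{-\frac12(\arg\omega)\Theta},\qquad M=\operatorname{diag}(\Lambda,1/\alpha).$$
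Then (16) holds with $X_i=I$. By uniqueness $G_1=G_2$, and this matrix is rational in $\varepsilon$ because (14) is linear.

The vector $v=(1,\mathrm i)^T$ satisfies $\Theta v=\mathrm iv$. Multiplying (14) by $v^T$ on the left and by $v$ on the right, we find
$$v^TG_1(\varepsilon)v=\frac{\varphi(\omega)-1}{\alpha(\mu|\omega|-\omega)}\cdot\frac{\omega}{\omega-\varepsilon}.\tag{19}$$
This proves statement 2.

For statement 3, use instead the scalars $A=-1/(2\alpha)$, $K=\sqrt\mu$, $M=1/\alpha$ and $X=1$. The equation becomes $(1-\alpha(\mu-1)\varepsilon)G=1$.

*End of proof of Theorem 2.*

### 4.2. The radius of convergence

Theorem 2 shows that (1) converges for $|\varepsilon|<1/(\alpha(1+\mu))$. The next theorem measures the two terms of the coupling separately, and allows the cost of the control to strengthen the weight $M_i$.

**Theorem 3.** Let each mode be stabilizable in mean square. For $0\le\theta<1$ put
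$$M_{i,\theta}=(1-\theta)\big(M_i+\theta G_i^{(0)}S_iG_i^{(0)}\big),$$
and let $\alpha,\beta>0$ satisfy, for all $i$,
$$r_iG_i^{(0)}\le\alpha M_{i,\theta},\qquad \Pi_i(G^{(0)})\le\beta M_{i,\theta}.\tag{20}$$
Then:

1. The series (1) converges for $|\varepsilon|<1/(\alpha+\beta)$. Its sum is the positive definite solution of (14) when $\varepsilon\ge0$, and
$$\|G(\varepsilon)\|_{G^{(0)}}\le\frac1{1-(\alpha+\beta)|\varepsilon|}.$$
2. For $\theta=0$ and any $\alpha,\beta$, the number $1/(\alpha+\beta)$ cannot be increased.
3. If (20) is assumed instead with $W_i=M_i+G_i^{(0)}S_iG_i^{(0)}$ in place of $M_{i,\theta}$, the radius is at least $1/(4(\alpha+\beta))$. The constant $4$ is the best possible.

*Proof of Theorem 3.*

**I.** Consider the following equations for tuples $Y$ and $Y'$:
$$\mathcal R_i(\theta G_i^{(0)}+Y_i)-z_1r_iY_i+z_2^2\,\Pi_i(Y+Y')+z_3^2\,r_iY_i'=0,\qquad -Y_i'+\theta G_i^{(0)}=0.$$
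For $\theta=0$ the unknown $Y'$ is omitted.

The map $Y_i\mapsto\mathcal R_i(\theta G_i^{(0)}+Y_i)$ is a Riccati operator with drift $A_i-\theta S_iG_i^{(0)}$ and weight $\mathcal R_i(\theta G_i^{(0)})=M_{i,\theta}$. The equation for $Y_i'$ has drift $-I/2$, weight $\theta G_i^{(0)}$ and no control. So the whole system has a block form, in which $z_2$ and $z_3$ multiply different noise matrices.

At $z=0$ its solution is $X=((1-\theta)G^{(0)},\theta G^{(0)})$. Theorem 1 applies with
$$2a_1=(1-\theta)\alpha,\qquad b_2=\beta,\qquad b_3=\theta\alpha,\qquad b_1=a_2=a_3=0.$$
At $z=(\delta^2,\delta,\mathrm i\delta)$ we have $\gamma(z)=(\alpha+\beta)|\delta|^2$. There $G=Y+Y'$ solves (14) with $\varepsilon=\delta^2$, and (9) gives the stated bound.

This solution is holomorphic in $\delta$ and equals $G^{(0)}$ at zero. By local uniqueness its Taylor series is $\sum_n\delta^{2n}G^{(n)}$, which proves convergence. For $\varepsilon\ge0$ the sum is real and symmetric. At a first point where it ceased to be positive definite, it would be a singular nonnegative solution, which (F) excludes. Statement 1 follows.

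The radius in statement 3 follows from $M_{i,1/2}\ge W_i/4$.

**II.** Take two scalar modes with $\sigma_i=C_i=Q_s=0$. For $0\le a<1$ and $0<\eta\le\alpha$, put
$$A_1=a,\quad S_1=1,\quad M_1=1-a^2,\quad r_{12}=\eta,\quad K_{12}^2=\beta/\eta,$$
$$A_2=-\tfrac12,\quad S_2=0,\quad M_2=1,\quad r_{21}=\alpha,\quad K_{21}=0.$$
Then $G_2=1/(1+\alpha\varepsilon)$ and
$$G_1=a-\frac{\eta\varepsilon}2+\sqrt{\frac{1+(\alpha+\beta)\varepsilon}{1+\alpha\varepsilon}-a\eta\varepsilon+\frac{\eta^2\varepsilon^2}4}.$$
For small $\eta$ the radicand has a simple zero, which tends to $-1/(\alpha+\beta)$ as $\eta\to0$. Its modulus bounds the radius of convergence from above.

For $a=0$, condition (20) holds with $\theta=0$. This proves statement 2.

For general $a$ we have $W_1=2+2a$ and $W_2=1$, so the constants relative to $W_i$ can be taken to be $\alpha$ and $\beta/(2+2a)$. As $\eta\to0$, the upper limit of the product of their sum and the radius is at most
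$$\frac{\alpha+\beta/(2+2a)}{\alpha+\beta}.$$
This tends to $1/4$ as $\alpha\to0$ and $a\to1$.

*End of proof of Theorem 3.*

**Remark 4.** Without control, the single inequality $r_iG_i^{(0)}+\Pi_i(G^{(0)})\le cM_i$ gives $\pm G^{(n)}\le c^nG^{(0)}$ by induction in (15), and hence a radius of at least $1/c$. With control this is false. In the last example with $a=0$ and $\alpha=\beta=1$, one has $c=1+\eta$, while the radius tends to $1/2$. So the estimates for the linear equation do not carry over by a general comparison principle.

## 5. Small jumps of the phase vector

**Theorem 4.** In Case II, let (6) have a positive definite solution $G^{(0)}$ at $\varepsilon=0$. Put
$$a=\max_i\Big\|\sum_{j\ne i}q_{ij}G_j^{(0)}\hat K_{ij}\Big\|_{M_i},\qquad b=\max_i\Big\|\sum_{j\ne i}q_{ij}\Big(\hat K_{ij}^TG_j^{(0)}\hat K_{ij}+\sum_s\hat Q_s^TG_j^{(0)}\hat Q_s\Big)\Big\|_{M_i}.$$
Suppose that $b>0$, since otherwise (6) does not depend on $\varepsilon$, and put $\kappa=a+\sqrt{a^2+b}$. Then:

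1. The solution is a power series (1) that converges for $|\varepsilon|<1/\kappa$. It is positive definite for real $\varepsilon$, and
$$\|G(\varepsilon)\|_{G^{(0)}}\le\frac1{1-2a|\varepsilon|-b|\varepsilon|^2}.$$
2. For each $i$ and each real $x\ne0$, there is a probability measure $\pi$ on $[-1,1]$ such that
$$x^TG_i(\varepsilon)x=x^TG_i^{(0)}x\int_{-1}^1\frac{\pi(dy)}{1-2y\kappa\varepsilon+\kappa^2\varepsilon^2}.$$
In particular, $\|G^{(n)}\|_{G^{(0)}}\le(n+1)\kappa^n$.
3. For all $a\ge0$ and $b>0$, some system has radius exactly $1/\kappa$.

*Proof of Theorem 4.*

**I.** In block form, only the noise matrices depend on $\varepsilon$, and they are affine in it. Theorem 1 with $p=1$, $a_1=a$ and $b_1=b$ gives statement 1.

**II.** We use the notation of the proof of Theorem 1. Let $x_0$ have $x$ in block $i$ and zeros elsewhere, and put $h=H(\varepsilon)^{-1}PJx_0$. Then
$$x^TG_i(\varepsilon)x=\langle h,H(\varepsilon)h\rangle=\|h\|^2-2\bar\varepsilon\operatorname{Re}\langle Z_1^*h,h\rangle+\bar\varepsilon^2\|Z_1^*h\|^2.$$
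Consequently
$$\operatorname{Im}\big(\varepsilon\,x^TG_i(\varepsilon)x\big)=\operatorname{Im}\varepsilon\cdot\big(\|h\|^2-|\varepsilon|^2\|Z_1^*h\|^2\big).$$
The last factor is nonnegative by (12).

Robertson's theorem [16] states that if $f(\zeta)=\zeta+\dots$ is holomorphic in the unit disc and $\operatorname{Im}f(\zeta)\operatorname{Im}\zeta\ge0$, then
$$f(\zeta)=\int_{-1}^1\frac{\zeta\,\pi(dy)}{1-2y\zeta+\zeta^2}$$
for a probability measure $\pi$. Apply it to $f(\zeta)=\zeta\,x^TG_i(\zeta/\kappa)x/(x^TG_i^{(0)}x)$. The $n$-th coefficient of $(1-2y\zeta+\zeta^2)^{-1}$ is the Chebyshev polynomial of the second kind, whose modulus on $[-1,1]$ is at most $n+1$. This proves statement 2.

**III.** Take two identical scalar modes with $A=-\frac12$, $M=1$ and $B=\sigma=C=0$. Choose $q_{12}=q_{21}=q>a^2/b$, $\hat K=a/q$ and $\hat Q^2=b/q-a^2/q^2$. Then $G(\varepsilon)=(1-2a\varepsilon-b\varepsilon^2)^{-1}$, which has a pole at $1/\kappa$.

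*End of proof of Theorem 4.*

## 6. Synthesis of the control when the parameter is not small

We return to Case I. By Theorem 2, the radius of (1) can be arbitrarily close to $1/(\alpha(1+\mu))$, although the optimal control exists on all of $[0,\varepsilon_*)$. We recover it on this interval by a conformal change of variable. This is a classical summation device; Costin and Dunne [17] discuss its optimality in classes of analytic functions.

Let $\psi$ map the unit disc conformally onto $\Omega$, with $\psi(0)=0$ and $\psi'(0)>0$. It has real coefficients and maps $[0,1)$ onto $[0,\varepsilon_*)$. For $\mu=1$, the region $\Omega$ is the image of the strip $|\operatorname{Im}\delta|<(2\alpha)^{-1/2}$ under squaring, so
$$\psi^{-1}(\varepsilon)=\tanh^2\big(\pi\sqrt{\alpha\varepsilon/8}\big).$$

Fix $0<\varepsilon<\varepsilon_*$ and put $\zeta=\psi^{-1}(\varepsilon)$. The algorithm has three steps.

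A) Find $G^{(0)}$ mode by mode, and then $G^{(1)},\dots,G^{(n)}$ from (15).

B) Expand $\sum_{k\le n}G^{(k)}\psi(t)^k$ in powers of $t$, discard the powers above $n$, and set $t=\zeta$. Call the result $G^{[n]}$.

C) Apply the control $u_n=-D_\xi^{-1}B_\xi^TG_\xi^{[n]}x$.

The tuple $G^{[n]}$ is a linear combination of $G^{(0)},\dots,G^{(n)}$ whose weights depend only on $\alpha,\mu,\varepsilon,n$. The least worst-case error of any method of this kind is
$$\mathcal E_n=\inf_{c_0,\dots,c_n\in\mathbb C}\ \sup_{\mathcal C(\alpha,\mu)}\Big\|G(\varepsilon)-\sum_{k=0}^nc_kG^{(k)}\Big\|_X.$$

**Theorem 5.** Let $0<\varepsilon<\varepsilon_*$. Then:

1. For every system in $\mathcal C(\alpha,\mu)$,
$$\|G(\varepsilon)-G^{[n]}\|_X\le\eta_n:=\frac{e\,(2n+3)\,\zeta^{n+1}}{(1-\zeta)^2}.$$
2. For such a system put $\chi=\max_i\|X_i^{1/2}S_iX_i^{1/2}\|\,\|X_i\|_{M_i}$. If $\chi\eta_n^2<1$, the control $u_n$ makes the system exponentially stable in mean square and stable in probability, and
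$$I_{u_n}(i,x_0)\le\frac{I_{u^0}(i,x_0)}{1-\chi\eta_n^2}.$$
3. $\lim_{n\to\infty}\mathcal E_n^{1/n}=\zeta$.

*Proof of Theorem 5.*

**I.** For $|\omega|=1$, the function $1-\operatorname{Re}[\alpha(\mu\omega-1)\psi(t)]$ is positive and harmonic in the disc and equals $1$ at zero. By Harnack's inequality it is at least $(1-|t|)/(1+|t|)$. Its minimum over $\omega$ is $1-\varphi(\psi(t))$. Hence (17) gives
$$\|G(\psi(t))\|_X\le\frac{1+|t|}{1-|t|}.$$
For $k\ge1$, Cauchy's estimate on $|t|=k/(k+1)$ bounds the $k$-th Taylor coefficient of $G\circ\psi$ by $e(2k+1)$. Since $G^{[n]}$ is the Taylor polynomial of this function evaluated at $\zeta$, the error is at most $e\sum_{k>n}(2k+1)\zeta^k\le\eta_n$.

**II.** Put $E_i=G_i^{[n]}-G_i(\varepsilon)$. By (14) and completion of squares, the generator of the system controlled by $u_n$ takes the function $x^TG_i(\varepsilon)x$ to
$$-x^TM_ix-u_n^TD_iu_n+x^TE_iS_iE_ix.$$
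By part I, $E_iS_iE_i\le\chi\eta_n^2M_i$. The expression is therefore at most
$$-(1-\chi\eta_n^2)\big(x^TM_ix+u_n^TD_iu_n\big).$$
Dynkin's formula gives the cost bound and exponential decay in mean square. The process $x^TG_\xi(\varepsilon)x$ is a nonnegative supermartingale, and its maximal inequality gives stability in probability.

**III.** Part I shows that $\limsup\mathcal E_n^{1/n}\le\zeta$. For the converse, suppose that weights $c_0,\dots,c_n$ have worst-case error at most $\eta$. Define
$$\ell(f)=f(\varepsilon)-\sum_{k=0}^nc_k\frac{f^{(k)}(0)}{k!}.$$
Fix $L>1$, and let $\Gamma=\{\varphi=L\}$ be the boundary of $L\Omega$. For each $\omega\in\Gamma$, apply the error bound to the system that gave (19). Since $|v|^2=2$, we obtain
$$\Big|\ell\Big(\frac1{\omega-\cdot}\Big)\Big|\le\frac{2\alpha(\mu+1)}{L-1}\,\eta.\tag{21}$$

Now take
$$f(\omega)=\frac{\big(\psi^{-1}(\omega/L^2)\big)^{n+1}}{(\omega+L/\alpha)^2}.$$
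Since $\varphi(-L/\alpha)>L$, this function is holomorphic near the closure of $L\Omega$. There it satisfies $|f(\omega)|\le|\omega+L/\alpha|^{-2}$. Cauchy's formulas over $\Gamma$ hold for $f$ and its derivatives; for the parabola they are justified by this decay. Together with (21), they give $|\ell(f)|\le C\eta$, where $C$ depends only on $\alpha,\mu,L$.

On the other hand, $f$ vanishes to order $n+1$ at zero, so $\ell(f)=f(\varepsilon)$. Therefore
$$\liminf_{n\to\infty}\mathcal E_n^{1/n}\ge\psi^{-1}(\varepsilon/L^2).$$
Letting $L\to1$ proves statement 3.

*End of proof of Theorem 5.*

## 7. Discussion

A majorant argument estimates the quadratic term of the Riccati equation by its norm. In the proof of Theorem 1, minimization over controls appears as an orthogonal projection, which leaves the lower bound (13) intact. This explains why $\Omega$ depends on the system only through $\alpha$ and $\mu$, with no further dependence on the dimension, the number of modes or the matrices $B_i$. It also explains why systems without control already show that $\Omega$ cannot be enlarged. The case $\mu=1$ resembles the parabola theorem of Scott and Wall for continued fractions [18], although that theorem is not used here.

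All the sharpness statements concern classes of systems, and an individual system may have a larger domain of analyticity. If the switches contract the Lyapunov function, our results apply with $\mu=1$, but we have not determined the largest region for that smaller class. Semidefinite weights, nonstabilizable modes in Case I, and impulses at deterministic times are not covered.

## 8. Conclusions

For autonomous linear systems of a random structure with positive definite weights and Lyapunov constants $\alpha,\mu$, the largest common domain of analyticity of the optimal cost is the region (2). The coefficients of the small parameter method determine the optimal control on the whole interval where these constants guarantee solvability of the Riccati equations. For $\mu=1$ this is every switching rate. The construction has explicit bounds for the error and the cost, and no linear summation method has a better worst-case geometric rate. For the unmodified series, we obtained sharp lower bounds for the radius of convergence in both cases of the method.
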